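# Preprocessing for Shallow Decision Trees: The Degree Is Exponential in the Maximum Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a data set can be reduced before learning a decision tree (DT) of depth at most $d$. We consider Boolean data in which a positive and a negative example differ in at most $\delta$ features, for a constant $\delta$. This problem generalizes Hitting Set with sets of size $\delta$, where $O(d^\delta)$ sets always suffice. Our main result shows that for DTs the degree of the polynomial must be $\Omega(2^{\delta/2})$. The bound holds unconditionally for the number of examples that must be kept. It holds for the size of any polynomial-time compression unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, and for the number of features kept by any polynomial-time feature selection unless $\mathrm{P}=\mathrm{NP}$. We complement this with an algorithm that achieves degree $O(2^{\delta/2})$ for all three tasks.

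## 1 Introduction

A decision tree of small depth explains each of its predictions with a few tests, but finding such a tree is NP-hard (Hyafil and Rivest 1976). Before running an exact algorithm, one would therefore like to discard as many examples and features as possible. We investigate the limits of such preprocessing for the following problem.

MINIMUM DECISION TREE DEPTH (DTD): given a set of positive and negative examples and an integer $d$, decide whether some decision tree of depth at most $d$ classifies all examples correctly.

Ordyniak and Szeider (2021) initiated the parameterized analysis of DTD. They observed that it contains HITTING SET, and that the size of the sets corresponds to the *maximum difference* $\delta_{\max}$, the largest number of features on which a positive and a negative example disagree. They proved that DTD is fixed-parameter tractable in $d$, $\delta_{\max}$, and the maximum domain size $D_{\max}$. Their central step is *feature selection*. An optimal tree may need features beyond a minimal set that separates the two classes, and they find these features by repeatedly extending the current selection. Later work removed the parameter $D_{\max}$ (Eiben et al. 2023) and gave faster algorithms for the size version of the problem (Komusiewicz et al. 2023).

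The closest work to ours is by Gahlawat and Zehavi (2024), who raised the question of kernelization for constant $\delta_{\max}$. They gave a kernel that is polynomial in $D_{\max}$ and the number of features. They also excluded polynomial compressions in $d$ when the domain is unbounded, already for $\delta_{\max}\le 3$. For Boolean data with $\delta_{\max}\le\delta$, the best lower bound we know of is inherited from HITTING SET: there is no compression to $O(d^{\delta-\varepsilon})$ bits (Dell and van Melkebeek 2014). Both lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

For HITTING SET, the degree $\delta$ is correct. For instance, a minimal family without a hitting set of size $d$ has at most $\binom{d+\delta}{\delta}$ sets (Bollobás 1965). One might expect DTD to behave similarly.

Our main result (Theorem 3) shows that it does not. For every fixed $\delta\ge 8$, already on Boolean data, the degree is at least

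$$\lambda=2^{\lfloor\delta/2\rfloor-2}-1 .$$

This holds unconditionally for keeping a subset of the examples, under $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ for compression, and under $\mathrm{P}\ne\mathrm{NP}$ for feature selection.

The degree $\lambda$ is optimal up to a constant factor. Theorem 8 shows that, for fixed $\delta$ and fixed domain size, it suffices to keep $O(d^{\mu})$ examples and features, where

$$\mu=3\cdot 2^{\delta/2-1}.$$

| $\delta$ | 12 | 16 | 20 | 24 |
|---|---|---|---|---|
| Degree for HITTING SET | 12 | 16 | 20 | 24 |
| Lower bound $\lambda$ for DTD | 15 | 63 | 255 | 1023 |
| Upper bound $\mu$ for DTD | 96 | 384 | 1536 | 6144 |

Table 1: Worst-case degrees for Boolean data, with $\delta$ fixed and $d$ growing.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Constants hidden in asymptotic bounds in $d$ or $n$ may depend on $\delta$ and on the domain size.

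**Classification problems.** An *example* assigns an integer to each member of a finite set of *features*. A *classification instance* (CI) $E$ is a finite set of examples over the same features, each labeled positive or negative. We write $D_{\max}(E)$ for the largest number of values taken by one feature, and $\delta_{\max}(E)$ for the maximum difference. A CI is *Boolean* if all values are 0 or 1. In that case we identify an example with the set of its features of value 1.

**Decision trees.** A *decision tree* (DT) is a rooted binary tree whose leaves are labeled positive or negative. Each inner node, called a *test*, compares one feature with a threshold, so every example follows a root-to-leaf *path*. The tree is a DT *for* $E$ if every example of $E$ reaches a leaf with its own label. Its *depth* is the largest number of tests on a root-to-leaf path. For Boolean CIs we assume that every test separates 0 from 1. The *zero path* is the path on which all answers are 0.

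**Observation 1.** *Let $T$ be a DT for $E$, and let $e,e'\in E$ have different labels. Then the path of $e$ tests a feature on which $e$ and $e'$ disagree.*

*Proof.* The two paths end in different leaves. Take the test at which they part. □

### 2.1 Kernelization

A *compression* of size $f(d)$ is a polynomial-time algorithm that maps $(E,d)$ to a string of at most $f(d)$ bits. The string must belong to some fixed language if and only if $(E,d)$ is a yes-instance. A *kernel* is a compression into DTD itself.

A *feature selector* of size $f(d)$ is a polynomial-time algorithm that maps $(E,d)$ to a set of at most $f(d)$ features. If $E$ has a DT of depth at most $d$, then it must have one that tests only these features.

We use the following special case of the complementary witness lemma.

**Proposition 2** (Dell and van Melkebeek 2014). *Let $t$ be a polynomially bounded function into the positive integers. Suppose that a polynomial-time algorithm maps every list of $t(m)$ 3-CNF formulas, each of length at most $m$, to a string of $O(t(m)\log t(m))$ bits. Suppose that this string lies in a fixed language if and only if some formula of the list is satisfiable. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

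## 3 Hardness Results

In this section we prove our main result.

**Theorem 3.** *Fix $\delta\ge 8$ and let $\lambda=2^{\lfloor\delta/2\rfloor-2}-1$. The following hold for DTD on Boolean CIs with $\delta_{\max}\le\delta$.*

1. *For infinitely many $d$ there is a no-instance $(E,d)$ such that every $X\subseteq E$ for which $(X,d)$ is a no-instance has $\Omega(d^\lambda)$ examples.*
2. *There is no compression of size $O(d^\lambda)$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*
3. *There is no feature selector of size $o(d^\lambda)$, unless $\mathrm{P}=\mathrm{NP}$.*

It is convenient to give each feature $f$ a positive integer *weight* $w(f)$. The *cost* of a path is the total weight of its tests, and the cost of a DT is the largest cost of a root-to-leaf path.

Weights can be removed without making the examples larger. For a weighted Boolean CI $E$, obtain $\widehat E$ by replacing each feature $f$ with $w(f)$ copies. Each example $e$ is replaced with all sets that consist of one copy of each $f\in e$, and these inherit the label of $e$. The next lemma is the usual adversary argument for composed functions (see, e.g., Tal 2013).

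**Lemma 4.** *$E$ has a DT of cost at most $d$ if and only if $\widehat E$ has a DT of depth at most $d$. Given the latter, the former can be chosen to test only features of which some copy is tested by the latter.*

*Proof.* A test of $f$ can be simulated by testing its copies until a 1 is found or none is left.

Conversely, take a DT for $\widehat E$ that repeats no test on a path, and simulate it on $e\in E$. When it asks for a copy of $f$, answer 0, unless this is the last untested copy. In that case test $f$ and pass on the answer. The answers agree with one of the examples that replace $e$, so the label is correct. Each test of $f$ accounts for $w(f)$ simulated tests. □

### 3.1 The Construction

Let $\ell=\lfloor\delta/2\rfloor-2\ge 2$ and $q=2^\ell$, so that $\lambda=q-1$. The input consists of integers $n\ge2$ and $k\ge0$, and a graph $G_y$ for every string $y\in[n]^\lambda$. All graphs have the same vertex set $V$ and a common vertex cover $V_0$ of size $k+1$. We call $y$ *good* if $G_y$ has a vertex cover of size at most $k$. We build a weighted CI $E$ and a bound $d=O(n+k)$ such that $E$ has a DT of cost at most $d$ if and only if some string is good.

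Informally, a DT must first commit to a string $x$. It then has to look for one of $q$ address features. For an example that comes from $y\neq x$, it can afford to test address $j$ last if $y_j\ne x_j$. It finds such a position by binary search with equality tests on prefixes, as in the communication protocol for comparing two numbers (Nisan 1993). An example with address $j$ only has to answer the $\ell$ equality tests that lead to $j$, which keeps $\delta_{\max}$ logarithmic in $q$. The weights ensure that the DT gains nothing from making these tests out of turn.

**Blocks.** The interval $[q]$ is a *block*. If $I$ is a block with $|I|>1$, then its left half and its right half are blocks, and we call $I$ *inner*. We always denote the halves of $I$ by $L$ and $R$. In subscripts we write $j$ for the block $\{j\}$. Every $j\in[q]$ lies in exactly $\ell$ inner blocks.

**Features.** We use the following features:

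- an *address* $a_j$ and a *padding feature* $p_j$ for each $j\in[q]$;
- a *choice feature* $z_{j,c}$ for each $j\in[\lambda]$ and $c\in[n]$;
- the vertices in $V$, and one further feature $g$;
- a *tag* $(I,\pi)$ for each inner block $I$ and each $\pi\in[n]^{\max L}$.

For $y\in[n]^\lambda$, let $h_I(y)$ be the tag $(I,y_1\dots y_{\max L})$. Put
$$\tau(y,j)=\{\,h_I(y)\mid I\text{ is inner and }j\in I\,\}.$$

**Examples.** For each $y\in[n]^\lambda$ and $j\in[q]$, there is a *group* $(y,j)$. With $\tau=\tau(y,j)$, it consists of:

- the positive example $\tau\cup\{a_j\}$;
- the negative examples $\tau$ and $\tau\cup\{a_j,p_j\}$;
- if $j<q$, the negative example $\tau\cup\{a_j,z_{j,y_j}\}$;
- if $j=q$, the negative example $\tau\cup\{a_q,u,v\}$ for each edge $uv$ of $G_y$.

We add the negative example $\emptyset$ and the positive example $\{a_1\}$. For all $j\in[\lambda]$ and $c\ne c'$, we also add the negative example $\{z_{j,c},z_{j,c'}\}$ and the positive example $\{z_{j,c},z_{j,c'},g\}$.

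Positive examples have at most $\ell+1$ elements, and negative examples have at most $\ell+3$. The same holds in $\widehat E$, so $\delta_{\max}(\widehat E)\le 2\ell+4\le\delta$.

**Weights.** Write $Z_I=\sum_{j\in I}w(a_j)$. We assign a *gap* $\gamma_I$ to every block by setting $\gamma_{[q]}=1$ and processing $[q]$ with the following rules.

- To process $\{j\}$, set $w(a_j)=2\gamma_j$.
- To process an inner block $I$, give all its tags the weight $2\gamma_I$. Set $\gamma_R=3\gamma_I$ and process $R$. Then set $\gamma_L=Z_R$ and process $L$.

All numbers so far depend only on $\ell$. Set $w(z_{j,c})=\gamma_j$, and $w(v)=\gamma_q$ for $v\in V$. Let $W=(n-1)\sum_{j<q}\gamma_j$, and increase $w(a_1)$ by $W$. From now on, $Z_I$ refers to the new weights. No right half contains 1, so $\gamma_L=Z_R$ remains true.

Next, let $C_{[q]}=1+k\gamma_q+\sum_{I\text{ inner}}2\gamma_I$, and let $C_L=C_R=C_I-2\gamma_I$ for each inner block $I$. Then $C_j>k\gamma_q$ for all $j$. Set $w(p_j)=C_j$ for $j<q$, and $w(p_q)=C_q-k\gamma_q$. Finally, put
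$$B_I=Z_I+C_I,\qquad H_I=B_I+\gamma_I,\qquad w(g)=B_{[q]},\qquad d=W+B_{[q]}.$$

We have $d=\Theta(n+k)$, and all weights are $O(n+k)$. Hence $\widehat E$ can be built in polynomial time.

We record four properties of the weights. For singleton blocks,
$$B_j=w(a_j)+w(p_j)\ \ (j<q),\qquad B_q=w(a_q)+w(p_q)+k\gamma_q. \tag{1}$$
For an inner block $I$, the definition of $C_L$ and $C_R$ gives
$$B_I-2\gamma_I=Z_L+B_R=Z_R+B_L=H_L, \tag{2}$$
where the last equality uses $\gamma_L=Z_R$. Adding $\gamma_R=3\gamma_I$ yields
$$H_I=Z_L+H_R=H_L+\gamma_R. \tag{3}$$
Lastly, for every block $I$:

(4) *Every address $a_j$ with $j\in I$, and every tag of a block $J\subseteq I$, has weight at least $2\gamma_I$. If $I$ is inner, then $Z_L\ge\gamma_L\ge2\gamma_R$.*

This follows by induction on $|I|$. The claim for $R$ gives $\gamma_L=Z_R\ge 2\gamma_R$, so both halves have gap at least $\gamma_I$. The claim for $L$ gives $Z_L\ge\gamma_L$.

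### 3.2 Correctness

We start with the direction in which a DT has to be built.

**Lemma 5.** *If some string $x$ is good, then $E$ has a DT of cost at most $d$.*

*Proof.* The DT first tests all $z_{j,c}$ with $c\ne x_j$, at total cost $W$. As soon as one answer is 1, it tests $g$ and answers "positive" if and only if $g$ is present. This is correct and costs at most $W+w(g)=d$.

The examples that remain are $\emptyset$, $\{a_1\}$, and the group examples that contain no $z_{j,c}$ with $c\neq x_j$. We handle them with two procedures.

**Sweep**$(I)$ tests the addresses $a_j$ with $j\in I$ in increasing order. If it finds $a_j$, it tests $p_j$, and then $z_{j,x_j}$ if $j<q$, or all of $V_0$ if $j=q$. It answers "positive" if and only if these further tests all return 0. This is correct for every remaining example that contains $a_j$. If it finds no address, it returns without an answer, having spent $Z_I$.

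If Sweep$(I)$ answers, it has spent at most $H_I$. This holds for singletons by (1), and for inner blocks by induction using (3).

**Search**$(I)$ is defined recursively.

- Let $I$ be inner. Test $h_I(x)$. On answer 1, run Sweep$(L)$ and then Search$(R)$. On answer 0, run Sweep$(R)$ and then Search$(L)$.
- Let $I=\{j\}$. Test $a_j$ and $p_j$. If $j=q$, also test a vertex cover of $G_x$ of size at most $k$. Answer "positive" if and only if $a_j$ returns 1 and the other tests return 0.

We claim that Search$(I)$ costs at most $B_I$. For singletons this is (1). For an inner block, the cost after the tag is, by induction, at most
$$\max\{H_L,\ Z_L+B_R,\ H_R,\ Z_R+B_L\}.$$
By (4), $H_R=B_R+\gamma_R\le B_R+Z_L$. So the maximum equals $B_I-2\gamma_I$ by (2), and the claim follows.

We complete the DT with Search$([q])$, for a total cost of at most $d$. Examples without an address are declared negative, which is correct. The example $\{a_1\}$ has no tags, so it reaches Search$(\{1\})$ and is declared positive.

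Now take a remaining example of a group $(y,j)$ that contains $a_j$. Let $i$ be the first position with $y_i\ne x_i$, and let $i=q$ if $y=x$. Whenever the example enters Search$(I)$, we have $i,j\in I$. To see that this is maintained, note that $j\in I$ implies that the example contains $h_I(x)$ exactly if $i>\max L$. So the search continues in the half that contains $i$, and the preceding sweep answers if $j$ lies in the other half.

Thus, if no sweep answers, the example reaches Search$(\{j\})$ with $i=j$. If $j<q$, then $y_j\ne x_j$, so the example contains no choice feature. If $j=q$, then $y=x$, so any edge in the example meets the tested cover. In both cases the answer is correct. □

For the converse, fix a string $x$ that is not good. For a block $I$, let $F_I$ consist of:

- $a_j$ and $p_j$ for $j\in I$, and $z_{j,x_j}$ for $j\in I\setminus\{q\}$;
- the tags $h_J(x)$ of the inner blocks $J\subseteq I$;
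- all of $V$, if $q\in I$.

Let $E_I$ consist of the sets $e\cap F_I$, labeled like $e$, where $e$ ranges over the groups $(x,j)$ with $j\in I$. We regard these as examples over all features. Then $E_{[q]}\subseteq E$. For an inner block $I$, the sets $F_L$ and $F_R$ are disjoint, and $E_I$ arises from $E_L\cup E_R$ by adding $h_I(x)$ to every example.

The next lemma shows that $E_I$ requires cost $H_I$. It also shows that a DT that comes close to this cost has almost no time for other features before it has tested all addresses of $I$.

**Lemma 6.** *Let $I$ be a block and let $\sigma<\gamma_I$ be an integer. Let $T$ be a DT for $E_I$ in which the path of every positive example of $E_I$ costs at most $H_I+\sigma$. Then the zero path of $T$ has an initial segment that tests all $a_j$ with $j\in I$, and whose tests outside $F_I$ have total weight at most $\sigma$. In particular, $\sigma\ge0$.*

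*Proof.* We use induction on $|I|$.

Let $I=\{j\}$. By Observation 1, the path of the positive example $\{a_j\}$ tests $a_j$ and $p_j$. If $j<q$, it also tests $z_{j,x_j}$. If $j=q$, it tests a vertex cover of $G_x$, and hence at least $k+1$ vertices. By (1), its tests in $F_I$ weigh at least $H_j$, so its other tests weigh at most $\sigma$. Up to and including its first test of $a_j$, this path coincides with the zero path. This is the required segment.

Now let $I$ be inner, and let $h=h_I(x)$. Obtain $T'$ from $T$ by exchanging the two subtrees of every test of $h$. An example $e\in E_L\cup E_R$ visits the same nodes in $T'$ as $e\cup\{h\}$ does in $T$. So $T'$ is a DT for $E_L$ and for $E_R$, and the paths of their positive examples cost at most $H_I+\sigma$.

*The left half.* By (3), $H_I+\sigma=H_L+(\gamma_R+\sigma)$. By (4) and $\sigma<\gamma_I<\gamma_R$,
$$\gamma_R+\sigma<2\gamma_R\le\gamma_L .$$
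The induction hypothesis therefore applies to $L$ and $T'$. It gives an initial segment $P$ of the zero path of $T'$ that tests all addresses of $L$, and whose tests outside $F_L$ weigh less than $2\gamma_R$. By (4), $P$ tests no address and no tag in $F_R$. The positive examples of $E_R$ consist only of such features, so they all traverse the whole of $P$.

*The right half.* Obtain $T''$ from $T'$ by bypassing every test on $P$ that asks for an address of $L$, that is, by replacing it with its 0-subtree. No example of $E_R$ contains such an address, so $T''$ is a DT for $E_R$. Every positive example of $E_R$ saves at least $Z_L$. By (3), its path now costs at most $H_R+\sigma$.

Since $\sigma<\gamma_R$, the induction hypothesis applies to $R$ and $T''$. It gives an initial segment of the zero path of $T''$ that tests all addresses of $R$, and whose tests outside $F_R$ weigh at most $\sigma$. As $P$ tests no address of $R$, this segment extends beyond what is left of $P$.

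*Combining the halves.* Restore the bypassed tests. We obtain an initial segment of the zero path of $T'$ that tests all addresses of $I$, and whose tests outside $F_L\cup F_R$ weigh at most $\sigma$. Since $\sigma<2\gamma_I=w(h)$, it does not test $h$. Hence it is also an initial segment of the zero path of $T$. □

**Lemma 7.** *Let $T$ be a DT for $E$ of cost at most $d$. Then there is a unique string $x$ such that the first $\lambda(n-1)$ tests on the zero path of $T$ ask for the features $z_{j,c}$ with $c\ne x_j$. This string is good.*

*Proof.* Because of the examples $\emptyset$ and $\{a_1\}$, the zero path tests $a_1$. Since $w(a_1)+w(g)>d$, it does not test $g$.

Let $z=z_{j,c}$ and $z'=z_{j,c'}$ with $c\ne c'$. Because of $\emptyset$ and $\{z,z',g\}$, the zero path tests $z$ or $z'$. The example $\{z,z',g\}$ reaches the first such test. Because of $\{z,z'\}$, its path tests $g$ later. So the zero path, up to and including that first test, costs at most $d-w(g)=W$.

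It follows that the longest initial segment of cost at most $W$ tests at least $n-1$ of the features $z_{j,1},\dots,z_{j,n}$ for every $j$. These tests already weigh $W$, so the segment contains nothing else. This defines $x$.

Suppose that $x$ is not good. All examples of the groups $(x,j)$ traverse the segment. The subtree after it is therefore a DT for $E_{[q]}$ of cost at most $B_{[q]}=H_{[q]}-1$. This contradicts Lemma 6 with $\sigma=-1$. □

*Proof of Theorem 3.* By Lemmas 4, 5, and 7, $(\widehat E,d)$ is a yes-instance if and only if some string is good. Write $h(y)$ for the tag $h_{\{q-1,q\}}(y)$. This tag determines all of $y$, and it is the only tag in $\tau(y,q)$ that depends on $y_\lambda$.

*Part 1.* Let $k=0$, and let every $G_y$ be the single edge $uv$. Then $(\widehat E,d)$ is a no-instance and $d=\Theta(n)$. Let $M_y$ be the set of examples of $\widehat E$ that replace $\tau(y,q)\cup\{a_q,u,v\}$. The sets $M_y$ are pairwise disjoint. Deleting $M_y$ amounts to deleting the edge of $G_y$, which makes $y$ good. So every subset of $\widehat E$ that is a no-instance meets all $n^\lambda$ sets $M_y$.

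*Part 2.* We first turn formulas into graphs. Pad a 3-CNF formula with at most $m$ clauses, by repetition, to exactly $m$ clauses of three literals. Let $V_0$ be the set of the $3m$ literal positions. Join two positions if they lie in the same clause or carry complementary literals. Then add $m-1$ pairwise non-adjacent vertices, each adjacent to all of $V_0$.

The set $V_0$ is a vertex cover of this graph. The formula is satisfiable if and only if there is an independent set of size $m$, that is, a vertex cover of size $k=3m-1$.

Given $t=m^\lambda$ formulas, apply the construction to their graphs with $n=m$. Then $d=O(m)$, so a compression of size $O(d^\lambda)$ produces $O(t)$ bits. Proposition 2 applies.

*Part 3.* Suppose that there is a selector of size $o(d^\lambda)$. Let $m$ be sufficiently large, $n=2m$, and $t=n^\lambda$. We show how to shorten a list of at most $t/2$ formulas, each with at most $m$ clauses, to at most $t/4$ formulas, keeping a satisfiable one if there is any.

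Place the graphs of the formulas at distinct strings $y$ with $y_\lambda\le m$. At all other strings, place the graph of a fixed unsatisfiable formula. The *dummies* of $y$ are the $m$ strings that agree with $y$ before position $\lambda$ and have last entry greater than $m$.

Run the selector on $(\widehat E,d)$, and let $K$ be the set of features of $E$ of which some copy is selected. Since $d=O(m)$, we have $|K|\le t/4$. Keep the formula at $y$ if $h(y)\in K$, or if $h(y')\in K$ for all dummies $y'$ of $y$. Among the $n$ strings with a given prefix of length $\lambda-1$, we keep at most as many formulas as there are strings $y$ with $h(y)\in K$. So at most $|K|$ formulas are kept.

Suppose that some formula is satisfiable. By Lemma 4, $E$ has a DT $T$ of cost at most $d$ that tests only features in $K$. The string $x$ given by Lemma 7 is good, so it holds a satisfiable formula of the list.

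Assume that this formula is not kept. Then $T$ tests neither $h(x)$ nor $h(x')$, for some dummy $x'$ of $x$. The sets $\tau(x,q)$ and $\tau(x',q)$ differ only in these two tags. Hence $T$ is also a DT for the CI in which $G_x$ is replaced with $G_{x'}$. The zero path of $T$ still determines $x$, but $x$ is no longer good. This contradicts Lemma 7.

We can now decide 3-SAT by pruning its self-reduction, in the manner of Fortune (1979). Start with a list that contains only the input formula. For each variable in turn, substitute both truth values into all formulas of the list, decide those that have become trivial, and shorten the list to at most $t/4$ formulas. This takes polynomial time. □

## 4 Algorithms

We now show that the degree in Theorem 3 is optimal up to a constant factor. The argument works for every fixed domain size.

**Theorem 8.** *Fix $\delta$ and $D$, and let $\mu=3\cdot2^{\delta/2-1}$. Given $d\ge 2$ and a CI $E$ with $\delta_{\max}(E)\le\delta$ and $D_{\max}(E)\le D$, one can compute in polynomial time a set $X\subseteq E$ and a set $K$ of features, both of size $O(d^\mu)$, with the following property. If $X$ has a DT of depth at most $d$, then $E$ has a DT of depth at most $d$ that tests only features in $K$. In particular, on these CIs, DTD has a feature selector of size $O(d^\mu)$ and a compression of size $O(d^\mu\log d)$.*

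We may assume that both labels occur. Shift the values of each feature so that some example is zero everywhere. Then every example has at most $2\delta$ nonzero features. Our first lemma gives a better bound outside a small set.

**Lemma 9.** *One can compute in polynomial time a set $S$ of at most $4\delta^2$ features and integers $a,c\ge0$ with $2a+c=\delta$ such that, possibly after exchanging the labels, the following holds. Outside $S$, every positive example has at most $a$ nonzero features, and every negative example has at most $a+c$.*

*Proof.* Start with $S=\emptyset$. Let $a$ and $b$ be the largest numbers of nonzero features outside $S$ in a positive and in a negative example, respectively.

Suppose that $a+b>\delta$, and let $e$ be a positive example that attains $a$. Every negative example that attains $b$ shares a nonzero feature outside $S$ with $e$, since otherwise the two would disagree on at least $a+b$ features. So adding the nonzero features of $e$ to $S$ decreases $b$.

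After at most $2\delta$ such rounds, $a+b\le\delta$. Exchange the labels if $a>b$, and put $c=\delta-2a$. □

### 4.1 Selecting Examples and Features

For a feature set $A\supseteq S$ and an integer $i\geq 0$ with $|A|+i\le|S|+a$, we define a set $X(A,i)\subseteq E$. We write $K(A,i)$ for the union of $A$ with all features that are nonzero in some example of $X(A,i)$.

The base case uses the packing argument behind the sunflower lemma (Erdős and Rado 1960). The procedure **Pack**$(M,U,r)$ takes a set $M$ of equally labeled examples that agree on the feature set $U$, and does the following.

1. Greedily pick examples of $M$ whose sets of nonzero features outside $U$ are pairwise disjoint. Stop when $d+1$ are picked or no further example can be added.
2. If at most $d$ examples were picked and $r>0$, consider every feature $f\notin U$ that is nonzero in one of them. For every nonzero value $\xi$ that $f$ takes in $M$, call Pack$(\{e\in M\mid e(f)=\xi\},\,U\cup\{f\},\,r-1)$.

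Partition $E$ according to the label and the values on $A$, and call Pack$(M,A,c)$ for every part $M$. Let $X(A,0)$ be the set of all examples picked. There are at most $2D^{|A|}$ parts, and each call makes at most $2\delta dD$ further calls. Hence $|X(A,0)|=O(d^{c+1})$.

For $i>0$ we extend the selection recursively, in the spirit of the branching sets of Ordyniak and Szeider (2021):
$$X(A,i)=X(A,i-1)\ \cup\bigcup_{f\in K(A,i-1)\setminus A}X(A\cup\{f\},i-1). \tag{5}$$
Note that $K(A,i)$ contains $K(A,i-1)$ and all the sets $K(A\cup\{f\},i-1)$ that arise in (5). The output is $X=X(S,a)$ and $K=K(S,a)$.

### 4.2 Lifting a Decision Tree

Let $T$ be a DT for $X$ of depth at most $d$. For a node $v$ and a feature $f$, let $Q_v(f)$ be the interval of values of $f$ that the tests above $v$ allow. At most $d$ features are *restricted* at $v$, in the sense that $Q_v(f)\ne\mathbb Z$. We call $v$ *$A$-neutral* if $0\in Q_v(f)$ for all $f\notin A$.

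Let $Y(A,i,v)$ be the set of examples $e\in E$ that satisfy two conditions:

- $e(f)\in Q_v(f)$ for all $f\in K(A,i)$;
- $e$ has at most $i$ nonzero features in $K(A,i)\setminus A$ if it is positive, and at most $i+c$ if it is negative.

**Lemma 10.** *If $v$ is $A$-neutral and $e\in Y(A,i,v)$, then some example of $X(A,i)$ with the same label as $e$ reaches $v$.*

*Proof.* We use induction on $i$. Let $i=0$. Consider a call Pack$(M,U,r)$ with $e\in M$, starting with the initial one. We have $A\subseteq U\subseteq K(A,0)$, so the common values of $M$ on $U$ are allowed at $v$. There are three possibilities.

- The call picks $d+1$ examples. Then one of them is zero on all restricted features outside $U$. This example reaches $v$, since $v$ is $A$-neutral.
- The call picks $e$. Then $e$ is zero outside $K(A,0)$, so $e$ reaches $v$.
- Neither happens. Then $e$ shares a nonzero feature $f\notin U$ with a picked example, and we move to the call for $f$ and the value $e(f)$.

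Each occurrence of the third case exhibits a new nonzero feature of $e$ in $K(A,0)\setminus A$. It therefore occurs at most $c$ times, and the required calls exist.

Now let $i>0$. If $e$ is zero on $K(A,i-1)\setminus A$, then $e\in Y(A,i-1,v)$. Otherwise, let $f$ be a nonzero feature of $e$ in that set. Then $e\in Y(A\cup\{f\},i-1,v)$, and $v$ is $(A\cup\{f\})$-neutral. In both cases the claim follows from the induction hypothesis and (5). □

**Lemma 11.** *Let $v$ be $A$-neutral and let $X(A,i)\subseteq X$. Then $Y(A,i,v)$ has a DT that tests only features in $K(A,i)$ and is no deeper than the subtree of $T$ rooted at $v$.*

*Proof.* We use induction on the height of $v$, for all $A$ and $i$ simultaneously. If $v$ is a leaf, then by Lemma 10 all examples of $Y(A,i,v)$ carry the label of $v$.

Let $v$ test the feature $f$. If $f\in A$, then both children are $A$-neutral. We keep the test and apply the induction hypothesis to both children.

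So assume that $f\notin A$. Let $v_0$ be the child to which the value 0 is sent, and let $v_1$ be the other child. Then $v_0$ is $A$-neutral and $v_1$ is $(A\cup\{f\})$-neutral. If $f\notin K(A,i)$, then $Y(A,i,v)=Y(A,i,v_0)$, so we omit the test and use the induction hypothesis for $v_0$.

If $f\in K(A,i)$, we keep the test. The examples sent towards $v_0$ lie in $Y(A,i,v_0)$, to which the induction hypothesis applies. The other examples are nonzero on $f$, and we distinguish three cases.

- If $i=0$, they are all negative, and a leaf suffices.
- If $i>0$ and $f\in K(A,i-1)$, they lie in $Y(A\cup\{f\},i-1,v_1)$.
- If $i>0$ and $f\notin K(A,i-1)$, they lie in $Y(A,i-1,v_0)$. Indeed, $Q_v$ and $Q_{v_0}$ agree on $K(A,i-1)$, and $f$ no longer counts among their nonzero features.

In the last two cases, the induction hypothesis applies by (5) and supplies the second subtree. □

*Proof of Theorem 8.* The root $\rho$ of $T$ is $S$-neutral, and $Y(S,a,\rho)=E$ by Lemma 9. So Lemma 11 gives the required DT for $E$.

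Let $N_i$ be the largest size of a set $X(A,i)$. We have $N_0=O(d^{c+1})$, and (5) gives $N_i\le N_{i-1}(1+2\delta N_{i-1})$. Hence $|X|=O(d^{(c+1)2^a})$. Moreover,
$$(c+1)2^a=(c+1)2^{-c/2}\cdot 2^{\delta/2}\le\tfrac32\cdot2^{\delta/2}=\mu,$$
since $(c+1)2^{-c/2}$ is largest, over the nonnegative integers, at $c=2$. We also have $|K|\le|S|+2\delta|X|$. All recursions have constant depth and polynomial branching, so the running time is polynomial.

Finally, $(X,d)$ is equivalent to $(E,d)$. Replace the values of each feature with their ranks relative to 0, and list only the nonzero entries. Each example of $X$ then takes $O(\log d)$ bits. □

## 5 Conclusion

For Boolean data of fixed maximum difference $\delta$, we have shown that the worst-case number of examples needed to rule out a DT of depth $d$ is $d^{\Theta(2^{\delta/2})}$. The same bound governs compression, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, and feature selection, unless $\mathrm P=\mathrm{NP}$. Thus the analogy with HITTING SET, which correctly predicts fixed-parameter tractability, underestimates the degree needed for preprocessing exponentially.

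Our bounds leave a constant factor in the degree open, and we do not know the exact degree. The lower bounds also use exact depth budgets and hidden constants that grow quickly with $\delta$. It would be interesting to know how far the degree drops if the preprocessing may increase the optimal depth by a factor of $1+\varepsilon$.
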